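\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\D}{\mathrm d}
\newcommand{\deq}{\coloneqq}
\newcommand{\mmid}{\,\|\,}
\newcommand{\Ren}{\mathcal R}
\newcommand{\FI}{\mathcal I}
\newcommand{\CLOI}{C_{\mathsf{LOI}}}
\newcommand{\CPI}{C_{\mathsf{PI}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_{\sim}}

\begin{document}

\title{Langevin Monte Carlo from Poincar\'e to Log-Sobolev\\
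via Gaussian Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chewi, Erdogdu, Li, Shen, and Zhang proved that Langevin Monte Carlo (LMC)
converges in R\'enyi divergence when the target satisfies a
Lata\l{}a--Oleszkiewicz inequality and its potential has a H\"older gradient.
Their proof uses Girsanov's theorem twice, along with tail bounds imported from
an auxiliary diffusion. We give a short, self-contained proof which examines a
single step of the algorithm and uses no stochastic calculus and no
concentration inequality. It rests on two identities for the Gaussian noise,
those of Stein and Tweedie. The conclusion is also stronger: the step size does
not depend on the initialization, and the guarantee holds at all later
iterations. For smooth targets with a Poincar\'e inequality and the usual
initialization, the complexity drops from $\widetilde O(d^3/\varepsilon)$ to
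$\widetilde O(d^2/\varepsilon)$.
\end{abstract}

\section{Introduction}

A standard way to draw approximate samples from a density
$\pi\propto\exp(-V)$ on $\R^d$ is to run Langevin Monte Carlo,
\begin{align}\label{eq:lmc}\tag{$\mathsf{LMC}$}
  x_{(k+1)h} = x_{kh} - h\nabla V(x_{kh}) + \sqrt{2h}\,\xi_k\,,
\end{align}
where $h>0$ is the step size and the $\xi_k$ are standard Gaussian vectors,
independent of each other and of $x_0$. This is the Euler scheme for the
Langevin diffusion, whose speed of convergence is governed by the functional
inequalities that $\pi$ satisfies. One would like the same inequalities,
together with some smoothness of $V$, to govern the algorithm.

\paragraph{Guarantees from functional inequalities.}
Vempala and Wibisono~\cite{VW19} obtained such a result in KL divergence under
a log-Sobolev inequality (LSI). R\'enyi guarantees followed under strong
convexity or dissipativity~\cite{GT20,EHZ22}. The main theorem of Chewi,
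Erdogdu, Li, Shen, and Zhang~\cite[Theorem~7]{CEL21} needs neither of these
conditions. It covers H\"older gradients and the whole scale of
Lata\l{}a--Oleszkiewicz inequalities (LOI), which runs from the Poincar\'e
inequality to the LSI. That theorem is the subject of this paper.

\paragraph{The two existing methods.}
The \emph{interpolation method} of~\cite{VW19} differentiates the divergence
along one step of the algorithm. It was observed in~\cite{CEL21} that the error
term for the R\'enyi divergence is an expectation under a tilted measure, and
that it can be partly absorbed into the dissipation. However, their absorption
argument needs a Lipschitz gradient and an LSI, either for $\pi$ or, when $V$ is
convex, for the iterates. Recent uses of the method~\cite{XZZ26,XZ26} also
concern targets with an LSI.

For the general theorem, \cite{CEL21} therefore turn to the \emph{Girsanov
method}, which compares the algorithm with the diffusion on path space. This
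calls for sub-Gaussian tail bounds on the diffusion, although $\pi$ may have only
exponential tails. They are obtained from a modified potential, a second
diffusion, a second application of Girsanov's theorem, and two changes of
measure. The extension to weak Poincar\'e inequalities in~\cite{MFH23} relies on
the same discretization bound, and we know of no earlier proof of the theorem
which avoids the comparison on path space.

\subsection{Contributions}

\paragraph{A one-step proof.}
We show that the error term in the interpolation method can be controlled with
no functional inequality at all, and with only a H\"older gradient
(Proposition~\ref{prop:one_step}). Stein's identity bounds the noise under the
tilted measure, and Tweedie's formula expresses the drift through the noise. The
LOI then enters once, through a direct substitution (Lemma~\ref{lem:loi}).

\paragraph{A stronger conclusion.}
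Since errors do not accumulate over time, Theorem~\ref{thm:main} allows a larger
step size than~\cite[Theorem~7]{CEL21} and remains valid as the number of
iterations tends to infinity. It gives a bound on the R\'enyi bias of LMC under
a Poincar\'e inequality, and it answers a question of~\cite{BCE22}.

\paragraph{What is borrowed.}
The interpolation is due to~\cite{VW19}. The tilted measure and the plan of
absorbing the error into the dissipation are due to~\cite{CEL21}, who also use an
integration by parts against $\pi$ to bound the drift by a Fisher information.
Our bound on the noise is a Gaussian counterpart of that estimate. The identities
of Stein and Tweedie are classical~\cite{Ste81,Efr11}, and the Gaussian form of
the LMC kernel was used in~\cite{MFWB22} to rewrite backward conditional
expectations in a KL analysis. Our contribution is to combine the two identities
under the tilted measure. No result from these papers is used as a black box in
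our proofs.

\subsection{Notation and organization}

Measures and their Lebesgue densities share the same symbol. We write
$\mu_{kh}$ for the law of $x_{kh}$, $P$ for the transition kernel
of~\eqref{eq:lmc}, and $\gamma_t$ for the density of
$\mathsf{normal}(0,2tI_d)$. A function on $\R^d$ is in $C_b^1$ if it is
continuously differentiable, bounded, and has a bounded gradient. The symbols
$\widetilde O$ and $\widetilde\Theta$ suppress logarithmic factors, and a
subscript $s$ allows constants that depend on $s$.

Section~\ref{scn:fi} introduces the functional inequality.
Section~\ref{scn:results} states the results, and Section~\ref{scn:applications}
derives their consequences, including~\cite[Theorem~7]{CEL21} in its original
form. Section~\ref{scn:overview} explains the idea, Section~\ref{scn:proofs}
contains the proofs, and Section~\ref{scn:conclusion} concludes.
Appendix~\ref{scn:regularity} justifies differentiation under the integral sign.

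\section{Functional inequalities and R\'enyi divergence}\label{scn:fi}

For $q>1$ and a probability measure $\mu$ with $\rho\deq\frac{\D\mu}{\D\pi}$,
the R\'enyi divergence and the R\'enyi Fisher information are
\begin{align*}
  \Ren_q(\mu\mmid\pi)\deq\frac{1}{q-1}\ln\E_\pi(\rho^q)\,,
  \qquad
  \FI_q(\mu\mmid\pi)\deq
  \frac{\E_\pi[\rho^q\,\norm{\nabla\ln\rho}^2]}{\E_\pi(\rho^q)}\,.
\end{align*}
We need the latter only for positive $\rho\in C_b^1$ and $q\ge2$, in which case
it is finite. By Jensen's inequality, $\Ren_q$ is non-negative and
non-decreasing in $q$.

The target satisfies the Lata\l{}a--Oleszkiewicz inequality~\cite{LO00} of order
$\alpha\in[1,2]$ if, for every smooth $f\ge0$ in $L^2(\pi)$ and every
$p\in(1,2)$,
\begin{align}\label{eq:loi}\tag{$\mathsf{LOI}$}
  \E_\pi(f^2)-\E_\pi(f^p)^{2/p}
  \le \CLOI\,(2-p)^{2-2/\alpha}\,\E_\pi[\norm{\nabla f}^2]\,.
\end{align}
The case $\alpha=1$ is the Poincar\'e inequality, and the case $\alpha=2$ is
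equivalent to the LSI. By mollification and dominated convergence,
\eqref{eq:loi} extends to non-negative $f\in C_b^1$ and to $p=1$. Throughout, we
set
\begin{align*}
  \beta\deq\frac2\alpha-1\in[0,1]\,,\qquad
  \Phi(r)\deq\begin{cases} r\,, & 0\le r\le1\,,\\ r^{1-\beta}\,, & r\ge1\,.\end{cases}
\end{align*}
The next lemma is our only use of~\eqref{eq:loi}.

\begin{lemma}\label{lem:loi}
Let $q\ge2$ and let $\pi$ satisfy~\eqref{eq:loi}. If $\frac{\D\mu}{\D\pi}$ is
positive and in $C_b^1$, then
\begin{align*}
  \Phi\bigl(\Ren_q(\mu\mmid\pi)\bigr)\le q^2\CLOI\,\FI_q(\mu\mmid\pi)\,.
\end{align*}
\end{lemma}

Up to the constant, this inequality appears in the proof
of~\cite[Theorem~2]{CEL21}, where it is deduced from the fact that an LOI implies
a super Poincar\'e inequality. The endpoint cases are in~\cite{VW19}. Our proof
in Section~\ref{scn:pf_loi} keeps their use of monotonicity in $q$, but applies
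\eqref{eq:loi} directly.

\section{Main results}\label{scn:results}

We assume that $V$ is continuously differentiable and that, for some
$s\in(0,1]$ and $L>0$,
\begin{align}\label{eq:holder}\tag{$s$\textsf{-H\"older}}
  \norm{\nabla V(x)-\nabla V(y)}\le L\,\norm{x-y}^s
  \qquad\text{for all }x,y\in\R^d\,.
\end{align}

\subsection{One step of the algorithm}

Let $x_0\sim\mu_0$ and $\xi\sim\mathsf{normal}(0,I_d)$ be independent, and let
$\mu_t$ be the law of
\begin{align}\label{eq:interp}
  x_t\deq x_0-t\nabla V(x_0)+\sqrt{2t}\,\xi\,,\qquad t\in[0,h]\,.
\end{align}
Thus $\mu_h=\mu_0P$. We impose the step size condition
\begin{align}\label{eq:step}
  8qhL\le(8dh)^{(1-s)/2}\,,
\end{align}
which for a Lipschitz gradient reads $h\le1/(8qL)$.

\begin{proposition}\label{prop:one_step}
Let $q\ge2$, and assume~\eqref{eq:holder} and~\eqref{eq:step}. Suppose that
$\mu_0$ has a continuous, compactly supported density. Then
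$t\mapsto\Ren_q(\mu_t\mmid\pi)$ is continuous on $[0,h]$ and differentiable on
$(0,h)$, with
\begin{align*}
  \partial_t\Ren_q(\mu_t\mmid\pi)
  \le-\frac q2\,\FI_q(\mu_t\mmid\pi)+\frac q2\,L^2\,(8dh)^s\,.
\end{align*}
\end{proposition}

The support of $\mu_0$ does not enter the bound, so the restriction on $\mu_0$
will be removed by approximation.

\subsection{Convergence under a Lata\l{}a--Oleszkiewicz inequality}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:loi} and~\eqref{eq:holder}. Let $q\ge2$ and
$\varepsilon\in(0,1]$, and let $\mu_0$ be any initialization with
$R_0\deq\max\{1,\Ren_q(\mu_0\mmid\pi)\}<\infty$. Define
\begin{align*}
  h_\star\deq\frac1{8d}\,\Bigl(\frac{\varepsilon}{2q^2\CLOI L^2}\Bigr)^{1/s}\,,
  \qquad
  T_\star\deq4q\CLOI\,\Bigl(\frac{R_0^\beta-1}{\beta}+\ln\frac1\varepsilon\Bigr)\,,
\end{align*}
where $(R_0^\beta-1)/\beta$ means $\ln R_0$ if $\beta=0$. If $h\le h_\star$
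and~\eqref{eq:step} holds, then
\begin{align*}
  \Ren_q(\mu_{Nh}\mmid\pi)\le\varepsilon
  \qquad\text{for every }N\ge T_\star/h\,.
\end{align*}
When $\CLOI,L\ge1$, condition~\eqref{eq:step} follows from $h\le h_\star$.
\end{theorem}

Since $(R_0^\beta-1)/\beta=\int_1^{R_0}r^{\beta-1}\,\D r\le R_0^\beta\ln R_0$,
we have
\begin{align}\label{eq:T_bound}
  T_\star\le4q\CLOI R_0^\beta\ln(R_0/\varepsilon)\,.
\end{align}
For $\CLOI,L\ge1$, the choice $h=h_\star$ therefore gives the complexity
\begin{align}\label{eq:complexity}
  N=\widetilde O_s\Bigl(
  \frac{d\,q^{1+2/s}\,\CLOI^{1+1/s}L^{2/s}\,R_0^{2/\alpha-1}}{\varepsilon^{1/s}}
  \Bigr)\,.
\end{align}
Table~\ref{table:comparison} compares this with earlier bounds when the initial
divergence is $\widetilde O(d)$. See~\cite[Appendix~A]{CEL21} for conditions
under which a Gaussian initialization has this property.

\begin{table}[ht]
\centering
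\begin{tabular}{lllll}
\hline
Source & Setting & Output & Metric & Iterations\\
\hline
\rule{0pt}{1.1\normalbaselineskip}%
\cite[Theorem~7]{CEL21} & general $\alpha,s$ & last iterate & R\'enyi
  & $d^{2/\alpha+(2/\alpha-1)/s}/\varepsilon^{1/s}$\\
\textbf{Theorem~\ref{thm:main}} & general $\alpha,s$ & last iterate & R\'enyi
  & $d^{2/\alpha}/\varepsilon^{1/s}$\\[0.4em]
\cite[Theorem~7]{CEL21} & $\alpha=s=1$ & last iterate & R\'enyi
  & $d^3/\varepsilon$\\
\cite[Corollary~5]{BCE22} & $\alpha=s=1$ & averaged law & $\mathsf{TV}^2$
  & $d^2/\varepsilon^2$\\
\textbf{Theorem~\ref{thm:main}} & $\alpha=s=1$ & last iterate & R\'enyi
  & $d^2/\varepsilon$\\
\hline
\end{tabular}
\caption{Dependence on $d$ and $\varepsilon$, up to logarithms, of guarantees
for LMC without convexity.}\label{table:comparison}
\end{table}

\section{Applications}\label{scn:applications}

\subsection{The theorem of Chewi, Erdogdu, Li, Shen, and Zhang}

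The hypotheses of~\cite[Theorem~7]{CEL21} include~\eqref{eq:loi},
\eqref{eq:holder}, $q\ge2$, and $\varepsilon^{-1},\CLOI,L\ge1$.
Put\footnote{The truncation of $\bar R$ at $1$ is implicit in~\cite{CEL21}, whose
proof absorbs a time of order $q\CLOI\ln(1/\varepsilon)$ into the horizon
$\widetilde\Theta(q\CLOI\bar R^\beta)$.}
\begin{align*}
  \bar R\deq\max\{1,\Ren_{2q-1}(\mu_0\mmid\pi)\}\,,\qquad
  M\deq\max\Bigl\{1,\,(q\varepsilon)^{1/s},\,\frac{\mathfrak m^s}{d},\,
  \frac{\Ren_2(\mu_0\mmid\hat\pi)^{s/2}}{d}\Bigr\}\,,
\end{align*}
where $\mathfrak m\deq\int\norm\cdot\,\D\pi$ and $\hat\pi$ is their modified
target. Their theorem asserts that $\Ren_q(\mu_{Nh}\mmid\pi)\le\varepsilon$ for a
choice of
\begin{align*}
  h=\widetilde\Theta_s\Bigl(
  \frac{\varepsilon^{1/s}}{d\,q^{2/s}\,\CLOI^{1/s}L^{2/s}\,\bar R^{\beta/s}M}\Bigr)\,,
  \qquad
  N=\widetilde\Theta_s\Bigl(
  \frac{d\,q^{1+2/s}\,\CLOI^{1+1/s}L^{2/s}\,\bar R^{\beta\,(1+1/s)}M}
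  {\varepsilon^{1/s}}\Bigr)\,.
\end{align*}
To recover it, take $h=h_\star/(\bar R^{\beta/s}M)$ and
$N=\lceil4q\CLOI\bar R^\beta\ln(\mathrm e\bar R/\varepsilon)/h\rceil$, which have
the stated orders. Then $h\le h_\star$, and $Nh\ge T_\star$
by~\eqref{eq:T_bound} and $R_0\le\bar R$. Hence Theorem~\ref{thm:main} applies.
Their remaining hypotheses, such as $\nabla V(0)=0$, are not needed.

\subsection{Smooth targets with a Poincar\'e inequality}

For $\alpha=s=1$, a Poincar\'e constant $\CPI$, and $R_0=\widetilde O(d)$, the
bound~\eqref{eq:complexity} is $\widetilde O(d^2q^3\CPI^2L^2/\varepsilon)$. This
is the leading term of~\cite[Theorem~6]{CEL21}, which assumes in addition that
$V$ is convex. It was asked in~\cite[Section~7]{BCE22} whether a variant of LMC
achieves $\widetilde O(d^2/\varepsilon)$ under a Poincar\'e inequality alone, and
whether averaging is needed. Since
$2\,\norm{\mu-\pi}_{\mathsf{TV}}^2\le\Ren_2(\mu\mmid\pi)$, the last iterate of
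unmodified LMC achieves this rate whenever
$\Ren_2(\mu_0\mmid\pi)=\widetilde O(d)$.

\subsection{The R\'enyi bias}

The bias of LMC in R\'enyi divergence was bounded in~\cite[Corollary~5]{CEL21}
under an LSI with a Lipschitz gradient. Letting $N\to\infty$ in
Theorem~\ref{thm:main} gives a bound for all $\alpha$ and $s$.

\begin{corollary}\label{cor:bias}
Let $q\ge2$, and assume~\eqref{eq:loi}, \eqref{eq:holder}, and~\eqref{eq:step}.
If $b\deq2q^2\CLOI L^2\,(8dh)^s\le1$, then~\eqref{eq:lmc} has a unique stationary
distribution $\mu_\infty$, and $\Ren_q(\mu_\infty\mmid\pi)\le b$.
\end{corollary}

\section{Technical overview}\label{scn:overview}

Along~\eqref{eq:interp}, the derivative of the R\'enyi divergence is
$-q\,\FI_q(\mu_t\mmid\pi)$ plus an error involving
$\nabla V(x_t)-\nabla V(x_0)$. The error is measured after tilting the
probability space by a weight $\psi(x_t)$, where
$\psi\propto(\frac{\D\mu_t}{\D\pi})^{q-1}$. By~\eqref{eq:holder}, it is enough to
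bound the tilted second moment of $x_t-x_0$, which is the sum of a noise term and
a drift term.

\paragraph{The noise.}
In~\cite{CEL21}, the effect of the tilt on the noise is bounded by the entropy of
the tilt, and an LSI converts this entropy into Fisher information. We skip the
entropy. Integrating by parts in the noise variable puts one derivative on
$\psi$, and the tilted second moment of $\nabla\ln\psi$ is exactly
$(q-1)^2\,\FI_q(\mu_t\mmid\pi)$.

\paragraph{The drift.}
Integrating by parts against $\pi$ would produce the Laplacian of $V$, which
\eqref{eq:holder} does not control when $s<1$. We use instead the identity
$\nabla V=\nabla\ln\frac{\D\mu_t}{\D\pi}-\nabla\ln\mu_t$. The first term is
measured by the Fisher information. By Tweedie's formula, the second is a
multiple of the conditional mean of the noise given $x_t$, and the noise has
already been bounded.

Neither estimate involves the position of the iterate. This is why no tail bounds
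are required.

\section{Proofs}\label{scn:proofs}

\subsection{Proof of Lemma~\ref{lem:loi}}\label{scn:pf_loi}

Write $\rho\deq\frac{\D\mu}{\D\pi}$ and $R\deq\Ren_q(\mu\mmid\pi)$; we may assume
$R>0$. Apply~\eqref{eq:loi} to $f\deq\rho^{q/2}\in C_b^1$ with $p\deq2-\theta$,
where $\theta\deq\min\{1,1/R\}$. Since $1\le pq/2\le q$, monotonicity in the
order gives $\E_\pi(f^p)\le\exp((pq/2-1)R)$, whereas
$\E_\pi(f^2)=\exp((q-1)R)$. Hence
\begin{align*}
  \frac{\E_\pi(f^p)^{2/p}}{\E_\pi(f^2)}
  \le\exp\Bigl(-\frac{\theta R}{p}\Bigr)
  \le\exp\Bigl(-\frac{\theta R}{2}\Bigr)
  \le1-\frac{\theta R}{4}\,,
\end{align*}
where the last step uses $\theta R\le1$. Dividing~\eqref{eq:loi} by
$\E_\pi(f^2)$ yields
\begin{align*}
  \frac{\theta R}{4}\le\CLOI\,\theta^{1-\beta}\,\frac{q^2}{4}\,\FI_q(\mu\mmid\pi)\,.
\end{align*}
This is the claim, because $\theta^\beta R=\Phi(R)$. \qed

\subsection{Proof of Proposition~\ref{prop:one_step}}

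Let $\rho_t\deq\frac{\D\mu_t}{\D\pi}$. By Lemma~\ref{lem:regularity} in the
appendix, $\E_\pi(\rho_t^q)$ is continuous on $[0,h]$ and may be differentiated
under the integral on $(0,h)$, and $\rho_t$ is positive and in $C_b^1$ for $t>0$.
Fix $t\in(0,h)$, and set
\begin{align*}
  W\deq\sqrt{2t}\,\xi\,,\qquad
  U\deq\nabla\ln\rho_t(x_t)\,,\qquad
  \Delta\deq\nabla V(x_t)-\nabla V(x_0)\,,\qquad
  \psi\deq\frac{\rho_t^{q-1}}{\E_\pi(\rho_t^q)}\,.
\end{align*}
Then $\psi\in C_b^1$, $\E\,\psi(x_t)=1$, and
\begin{align}\label{eq:grad_psi}
  \nabla\psi(x_t)=(q-1)\,\psi(x_t)\,U\,.
\end{align}
Define the tilted probability measure $\tP$ by $\tE Z\deq\E[\psi(x_t)\,Z]$, and
write $\tn Z\deq(\tE\norm Z^2)^{1/2}$. In this notation,
$\tn U^2=\FI_q(\mu_t\mmid\pi)<\infty$. The other norms below are finite because
$\psi$ and $x_0$ are bounded and $\nabla V$ grows at most linearly.

\medskip\noindent\textbf{Stein's identity.}
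Integrate by parts in $W\sim\gamma_t$ with $x_0$ fixed, using
$w\,\gamma_t(w)=-2t\,\nabla\gamma_t(w)$. Together with~\eqref{eq:grad_psi} and
the Cauchy--Schwarz inequality, this gives
\begin{align*}
  \tn W^2=\E\langle W,\psi(x_t)\,W\rangle
  =2t\,\E\bigl[d\,\psi(x_t)+\langle\nabla\psi(x_t),W\rangle\bigr]
  \le2dt+2\,(q-1)\,t\,\tn U\,\tn W\,.
\end{align*}
Solving the quadratic inequality,
\begin{align}\label{eq:noise}
  \tn W\le\sqrt{2dt}+2\,(q-1)\,t\,\tn U\,.
\end{align}

\medskip\noindent\textbf{Tweedie's formula.}
Differentiating $\mu_t(y)=\E\,\gamma_t(y-x_0+t\nabla V(x_0))$ in $y$ and using
Bayes' rule shows that $\nabla\ln\mu_t(x_t)=-\E[W\mid x_t]/(2t)$. The tilt is a
positive function of $x_t$, so it does not change conditional expectations given
$x_t$. Since $\nabla\ln\rho_t=\nabla\ln\mu_t+\nabla V$, we obtain
\begin{align}\label{eq:tweedie}
  \nabla V(x_t)=U+\frac1{2t}\,\tE[W\mid x_t]\,.
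\end{align}
Consequently,
\begin{align*}
  x_t-x_0=W-t\nabla V(x_t)+t\Delta
  =\Bigl(W-\frac12\,\tE[W\mid x_t]\Bigr)-tU+t\Delta\,.
\end{align*}
Conditional expectation is an orthogonal projection in $L^2(\tP)$, so the term in
parentheses has norm at most $\tn W$. By~\eqref{eq:noise} and $t\le h$,
\begin{align}\label{eq:displacement}
  D\deq\tn{x_t-x_0}\le\sqrt{2dh}+(2q-1)\,h\,\tn U+h\,\tn\Delta\,.
\end{align}

\medskip\noindent\textbf{The time derivative.}
Keep $\psi$ fixed and differentiate~\eqref{eq:interp} in time. Then
\begin{align*}
  \partial_t\Ren_q(\mu_t\mmid\pi)
  =\frac q{q-1}\int\psi\,\partial_t\rho_t\,\D\pi
  =\frac q{q-1}\,\partial_r\E\,\psi(x_r)\Big|_{r=t}
  =q\,\tE\Bigl\langle U,\frac W{2t}-\nabla V(x_0)\Bigr\rangle\,,
\end{align*}
where the last step uses~\eqref{eq:grad_psi} and is justified by
$\psi\in C_b^1$. As $U$ is a function of $x_t$, \eqref{eq:tweedie} lets us
replace $W/(2t)$ by $\nabla V(x_t)-U$. Thus
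\begin{align}\label{eq:derivative}
  \partial_t\Ren_q(\mu_t\mmid\pi)=q\,\tE\langle U,\Delta-U\rangle
  \le-q\,\tn U^2+q\,\tn U\,\tn\Delta\,.
\end{align}

\medskip\noindent\textbf{Absorbing the error.}
If $\tn\Delta\le\frac12\,\tn U$, the right side of~\eqref{eq:derivative} is at
most $-\frac q2\,\tn U^2$, and we are done. Suppose instead that
$\tn U<2\,\tn\Delta$, and let $D_0\deq\sqrt{8dh}$. By~\eqref{eq:holder} and
Jensen's inequality, $\tn\Delta\le LD^s$. Therefore~\eqref{eq:displacement}
and~\eqref{eq:step} give
\begin{align*}
  D\le\frac12\,D_0+4qhL\,D^s\le\frac12\,D_0+\frac12\,D_0^{1-s}D^s\,.
\end{align*}
If $D>D_0$, the right side would be smaller than $D$. Hence $D\le D_0$, and so
$\tn\Delta^2\le L^2\,(8dh)^s$. The proposition now follows
from~\eqref{eq:derivative} and
$\tn U\,\tn\Delta\le\frac12\,\tn U^2+\frac12\,\tn\Delta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

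Abbreviate $R(\mu)\deq\Ren_q(\mu\mmid\pi)$, and define
\begin{align*}
  G(r)\deq4q\CLOI\int_\varepsilon^{\max\{r,\varepsilon\}}\frac{\D u}{\Phi(u)}\,.
\end{align*}
This function is continuous and non-decreasing, vanishes exactly on
$[0,\varepsilon]$, tends to infinity, and satisfies $G(R_0)=T_\star$. We claim
that
\begin{align}\label{eq:clock}
  G\bigl(R(\mu P)\bigr)\le\max\bigl\{G\bigl(R(\mu)\bigr)-h,\,0\bigr\}
  \qquad\text{whenever }R(\mu)<\infty\,.
\end{align}
Iterating~\eqref{eq:clock} gives $G(R(\mu_{Nh}))=0$ for $Nh\ge T_\star$, which is
the desired bound.

First let $\mu$ have a continuous, compactly supported density, and
start~\eqref{eq:interp} from $\mu$. At any $t\in(0,h)$ with
$R(\mu_t)>\varepsilon$, we have $\Phi(R(\mu_t))\ge\varepsilon$.
Proposition~\ref{prop:one_step}, Lemma~\ref{lem:loi}, and $h\le h_\star$ then
yield
\begin{align*}
  \partial_tR(\mu_t)
  \le-\frac{\Phi(R(\mu_t))}{2q\CLOI}+\frac{\varepsilon}{4q\CLOI}
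  \le-\frac{\Phi(R(\mu_t))}{4q\CLOI}\,.
\end{align*}
So the continuous, non-negative function $t\mapsto G(R(\mu_t))$ has derivative at
most $-1$ wherever it is positive. In particular, it cannot leave zero after
reaching it, and~\eqref{eq:clock} follows.

For general $\mu$, choose probability measures $\mu^n$ with continuous, compactly
supported densities such that $\frac{\D\mu^n}{\D\pi}\to\frac{\D\mu}{\D\pi}$ in
$L^q(\pi)$. Then $R(\mu^n)\to R(\mu)$, and $\mu^n\to\mu$ in total variation. The
transition density of $P$ is bounded, so the densities $\mu^nP$ converge
pointwise to $\mu P$. Fatou's lemma gives $R(\mu P)\le\liminf_nR(\mu^nP)$, and
\eqref{eq:clock} passes to the limit.

Finally, if $\CLOI,L\ge1$ and $h\le h_\star$, then $q^2L^2\,(8dh)^s\le1$ and
$8dh\le1$. Hence $(8qhL)^2\le q^2L^2\,(8dh)^2\le(8dh)^{1-s}$, which
is~\eqref{eq:step}. \qed

\subsection{Proof of Corollary~\ref{cor:bias}}

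Apply Theorem~\ref{thm:main} with $\mu_0=\pi$ and $\varepsilon=b$, for which
$h=h_\star$. For some $k_0$ and all $k\ge k_0$, the function
$\frac{\D\mu_{kh}}{\D\pi}$ lies in the set
$\{\rho\ge0:\E_\pi\rho=1,\ \E_\pi(\rho^q)\le\mathrm e^{(q-1)b}\}$, which is convex
and weakly compact in $L^q(\pi)$. A subsequence of the averages
$\nu_n\deq\frac1n\sum_{k=k_0}^{k_0+n-1}\mu_{kh}$ therefore converges, against all
bounded measurable functions, to a probability measure $\mu_\infty$ with
$\Ren_q(\mu_\infty\mmid\pi)\le b$. It is stationary because
$\norm{\nu_nP-\nu_n}_{\mathsf{TV}}\le1/n$. It is the only stationary distribution
because $P$ has a strictly positive transition density. \qed

\section{Conclusion}\label{scn:conclusion}

The R\'enyi convergence of LMC, from Poincar\'e to log-Sobolev and for every
H\"older exponent, follows from one differential inequality whose proof uses only
the smoothness of $V$ and the Gaussian form of the noise. We mention two
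questions that we have not pursued.
\begin{itemize}
\item Proposition~\ref{prop:one_step} assumes no functional inequality. It would
be natural to pair it with the modified log-Sobolev inequalities
of~\cite[Theorem~8]{CEL21} or the weak Poincar\'e inequalities of~\cite{MFH23}.
\item For $s=1$, the bound~\eqref{eq:complexity} is cubic in $q$, as is that
of~\cite[Theorem~7]{CEL21}. Under an LSI, hypercontractivity gives a better
dependence~\cite[Theorem~4]{CEL21}. We do not know the optimal dependence on $q$
for $\alpha<2$.
\end{itemize}

\appendix

\section{Regularity of the interpolation}\label{scn:regularity}

\begin{lemma}\label{lem:regularity}
In the setting of Proposition~\ref{prop:one_step}, let
$\rho_t\deq\frac{\D\mu_t}{\D\pi}$.
\begin{enumerate}
\item The function $(t,y)\mapsto\rho_t(y)$ is bounded on $[0,h]\times\R^d$ and
continuous in $t$.
\item For each $t_0\in(0,h)$, it is positive and continuously differentiable on
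$[t_0,h]\times\R^d$, with bounded first derivatives.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the support of $\rho_0$, and define
\begin{align*}
  w_t(x,v)\deq\exp\Bigl(V(x+v)-V(x)-\frac12\,\langle\nabla V(x),v\rangle
  -\frac t4\,\norm{\nabla V(x)}^2\Bigr)\,.
\end{align*}
By~\eqref{eq:holder}, the exponent is at most
$\frac12\,\norm{\nabla V(x)}\,\norm v+L\,\norm v^{1+s}$. Either $s<1$, or $s=1$
and~\eqref{eq:step} gives $L\le1/(16h)$. In both cases there is a constant $A$
such that
\begin{align*}
  w_t(x,v)\le A\exp\frac{\norm v^2}{8h}
  \qquad\text{for all }x\in K,\ v\in\R^d,\ t\in[0,h]\,.
\end{align*}
For $t>0$, expand the square in
$\mu_t(y)=\int\gamma_t(y-x+t\nabla V(x))\,\mu_0(x)\,\D x$ and divide by $\pi(y)$
to get
\begin{align*}
  \rho_t(y)=\int_K\rho_0(x)\,w_t(x,y-x)\,\gamma_t(y-x)\,\D x
  =\E\bigl[\rho_0(y-\sqrt{2t}\,\xi)\,w_t(y-\sqrt{2t}\,\xi,\sqrt{2t}\,\xi)\bigr]\,.
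\end{align*}
The last expression is also valid at $t=0$. Its integrand is continuous in $t$
and dominated by the integrable variable
$A\,\norm{\rho_0}_\infty\exp(\norm\xi^2/4)$, which proves the first assertion.

The integral over $K$ is positive, and its integrand is continuously
differentiable in $(t,y)$. Since $\nabla V$ grows at most linearly, for
$t\in[t_0,h]$ and $x\in K$ the first derivatives of the integrand are at most a
constant times $(1+\norm{y-x}^2)\exp(-\norm{y-x}^2/(8h))$. They are therefore
uniformly bounded. As $K$ is compact, the second assertion follows by dominated
convergence.
\end{proof}

\end{document}
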